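# Sums of enlargements of Lipschitz strongly monotone operators: optimal bounds and uniqueness

Claude

*Autonomous unpublished manuscript*

**Abstract**

Burachik and Svaiter showed that, when a maximal monotone operator $T$ is a sum of maximal monotone operators, the sum of their smallest enlargements is additive and lies in the biggest enlargement of $T$. We prove a converse for Lipschitz strongly monotone operators on an infinite-dimensional Hilbert space. Every finite additive subset of the biggest enlargement lies in such a sum, after an arbitrarily small increase of the tolerance. The number of summands required can be of the order of the condition number of $T$. We deduce that, on this class of operators, each inclusion in the sum formula is satisfied by exactly one choice of closed enlargements: the biggest for one inclusion, and the smallest for the other. Both uniqueness statements fail in every positive finite dimension.

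**Keywords:** maximal monotone operators, enlargements, sum formula, additivity, Fitzpatrick function.

**Mathematics Subject Classification:** 47H05, 46C05, 52A41.

## 1 Introduction and motivation

Let $X\neq\{0\}$ be a real Hilbert space. The sum of two multifunctions $E_1,E_2:\mathbb R_+\times X\rightrightarrows X$ is
$$(E_1\oplus E_2)(\varepsilon,x):=\bigcup_{\varepsilon_1,\varepsilon_2\ge0,\ \varepsilon_1+\varepsilon_2=\varepsilon}E_1(\varepsilon_1,x)+E_2(\varepsilon_2,x).$$
This definition comes from convex analysis. For continuous convex $f_1,f_2:X\to\mathbb R$, the $\varepsilon$-subdifferential $\breve\partial f(\varepsilon,x):=\partial_\varepsilon f(x)$ satisfies the sum formula [10]
$$\breve\partial(f_1+f_2)=\breve\partial f_1\oplus\breve\partial f_2. \tag{1}$$

For a maximal monotone $T$, Svaiter [15] introduced a family $\mathbb E(T)$ of substitutes for the $\varepsilon$-subdifferential. It has a smallest element $S^T$, and its biggest element is the enlargement of [5],
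$$B^T(\varepsilon,x):=\{v\mid\langle w-v,z-x\rangle\ge-\varepsilon\ \text{ for all } z\in X,\ w\in T(z)\}.$$
Burachik and Svaiter [8] studied $\oplus$ on these families. In place of (1) they obtained, for $T_1+T_2$ maximal, the chain [8, Remark 4.12]
$$S^{T_1+T_2}\subset S^{T_1}\oplus S^{T_2}\subset B^{T_1}\oplus B^{T_2}\subset B^{T_1+T_2}. \tag{2}$$
They also showed that $\oplus$ preserves additivity, a property of $S^T$ recalled in Section 2.

The last inclusion in (2) is tied to a problem of Fitzpatrick [9]. It can be strict [1], and it is an equality for linear relations under a constraint qualification [4]. For bounded linear monotone operators, Bauschke, Wang and Yao proved an exact sum formula for another enlargement, which in the symmetric case is the $\varepsilon$-subdifferential [3, Proposition 2.7]. These results concern given summands and a given choice of enlargements.

Here we fix the sum and let the summands vary. Let $\mathcal L$ be the class of Lipschitz strongly monotone maps $X\to X$. For $T\in\mathcal L$ and $\dim X=\infty$, we determine which finite sets are captured, up to an arbitrarily small tolerance, by $S^{T_1}\oplus\dots\oplus S^{T_m}$ with $T_1+\dots+T_m=T$. They are exactly the additive subsets of $B^T$ (Theorem 3.3). Hence, with finitely many summands, the second term of (2) can reach the last one at any point, and the third term can shrink to the closure of the first. For linear $T\in\mathcal L$, two summands and two dimensions already suffice for this (Proposition 3.5). In general, no bounded number of summands suffices, and strong monotonicity cannot be dropped (Theorem 4.4).

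We then ask whether some other choice $T\mapsto E^T$ of closed enlargements on $\mathcal L$ satisfies even one of the inclusions
$$E^{T_1}\oplus E^{T_2}\subset E^{T_1+T_2}, \tag{3}$$
$$E^{T_1+T_2}\subset E^{T_1}\oplus E^{T_2}. \tag{4}$$
In infinite dimension, (3) forces $E^T=B^T$, and (4) forces $E^T$ to be the closure of $S^T$. No continuity or invariance of the choice is assumed. In finite dimension both inclusions have other solutions (Theorem 5.2).

Section 2 collects the known facts we use. Section 3 constructs the decompositions, and Section 4 gives the lower bound on their length. Section 5 treats (3) and (4), and Section 6 states the consequences for convex representations.

## 2 Basic Definitions and Preliminary Results

We write $I$ for the identity, $t^+:=\max\{t,0\}$, and, for a map $U$,
$$[U](z,z'):=\langle Uz-Uz',z-z'\rangle .$$
Thus $U$ is strongly monotone with modulus $\mu>0$ if $[U](z,z')\ge\mu\|z-z'\|^2$. It is *$\theta$-cocoercive*, with $\theta>0$, if $[U](z,z')\ge\theta\|Uz-Uz'\|^2$. Equivalently, $I-2\theta U$ is nonexpansive. Members of $\mathcal L$ are cocoercive and maximal monotone.

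A *triple* is an element of $X\times X\times\mathbb R_+$. For $E:\mathbb R_+\times X\rightrightarrows X$, put $\Gamma(E):=\{(x,v,\varepsilon)\mid v\in E(\varepsilon,x)\}$. Inclusions, intersections and norm closures of multifunctions refer to these sets.

**Definition 2.1** ([15]) Let $T$ be maximal monotone. Then $E\in\mathbb E(T)$ if

- $T(x)\subset E(\varepsilon,x)\subset E(\varepsilon',x)$ whenever $0\le\varepsilon\le\varepsilon'$;
- the *transportation formula* holds: if $(x_i,v_i,\varepsilon_i)\in\Gamma(E)$, $\alpha_i\ge0$ and $\alpha_1+\alpha_2=1$, then $\Gamma(E)$ contains
$$\big(\alpha_1x_1+\alpha_2x_2,\ \alpha_1v_1+\alpha_2v_2,\ \alpha_1\varepsilon_1+\alpha_2\varepsilon_2+\alpha_1\alpha_2\langle v_1-v_2,x_1-x_2\rangle\big).$$

The closed members form the family $\mathbb E_c(T)$. Its biggest element is $B^T$, and its smallest is the closure $\bar S^T$ of $S^T$. For single-valued $T$, the transportation formula gives
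$$\tfrac12\big(T(x+z)+T(x-z)\big)\in S^T\big(\tfrac14[T](x+z,x-z),\,x\big). \tag{5}$$

Let $\mathcal H(T)$ consist of the lower semicontinuous convex functions $h:X\times X\to\mathbb R\cup\{+\infty\}$ with $h(x,v)\ge\langle x,v\rangle$, and with equality on the graph of $T$. Put
$$L^h(\varepsilon,x):=\{v\mid h(x,v)\le\varepsilon+\langle x,v\rangle\}.$$
By [7], $h\mapsto L^h$ is an order-reversing bijection of $\mathcal H(T)$ onto $\mathbb E_c(T)$. The enlargement $B^T$ corresponds to the Fitzpatrick function $\varphi_T$, and $\bar S^T$ corresponds to $\sigma_T(x,v):=\varphi_T^*(v,x)$.

**Definition 2.2** Two triples $(x,v,\varepsilon)$ and $(y,w,\delta)$ are *compatible* if
$$\langle v-w,x-y\rangle\ge-(\varepsilon+\delta).$$
A set of triples is *additive* if any two of its elements are compatible.

For a tuple $\pi=(T_1,\dots,T_m)$ of maximal monotone operators, put
$$S^\pi:=S^{T_1}\oplus\dots\oplus S^{T_m},\qquad B^\pi:=B^{T_1}\oplus\dots\oplus B^{T_m}.$$
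We call $\pi$ a *splitting* of $T$ if all $T_i\in\mathcal L$ and $\sum_iT_i=T$. The next lemma restates the known link between additivity and conjugation (see [6]).

**Lemma 2.3**

(a) *For $h\in\mathcal H(T)$, a triple $(x,v,\varepsilon)$ is compatible with every element of $\Gamma(L^h)$ if and only if $h^*(v,x)\le\varepsilon+\langle x,v\rangle$.*

(b) *$\Gamma(\bar S^T)$ is the set of triples compatible with every element of $\Gamma(B^T)$.*

(c) *For any tuple $\pi$, each element of $\Gamma(S^\pi)$ is compatible with each element of $\Gamma(B^\pi)$.*

**Proof.** For (a), put $\delta=h(y,w)-\langle y,w\rangle$ in Definition 2.2 and let $(y,w)$ range over the domain of $h$. Item (b) is the case $h=\varphi_T$. For (c), add the inequalities given by (b) for each $T_i$. $\square$

We write $(h_1\#h_2)(x,v):=\inf_w\{h_1(x,w)+h_2(x,v-w)\}$ for the partial inf-convolution [14, 8].

**Proposition 2.4** ([8, Corollary 4.9, Section 5, Theorem 6.6]) *Let $(T_1,\dots,T_m)$ be a splitting of $T$. If $E_i\in\mathbb E(T_i)$, then $E_1\oplus\dots\oplus E_m\in\mathbb E(T)$. If $h_i\in\mathcal H(T_i)$, then $h:=h_1\#\cdots\#h_m\in\mathcal H(T)$ and $L^{h_1}\oplus\dots\oplus L^{h_m}=L^h$.*

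In particular, sums of closed enlargements over a splitting are closed, and
$$S^\pi\subset B^\pi\subset B^T,\qquad \bar S^T\subset B^\pi. \tag{6}$$

We also use the Kirszbraun–Valentine theorem [16]: a nonexpansive map from a subset of $X$ into $X$ has a nonexpansive extension to $X$. Its use for extending monotone operators goes back to Minty [11].

## 3 Sums of Smallest Enlargements

To place a given triple $(x,v,\varepsilon)$ in a smallest enlargement, we change the operator at two points $x\pm ru$ and use (5). This change is large, but it can be made to vanish near the hyperplane $u^\perp$. Its average over many orthonormal directions $u$ then has a small Lipschitz constant, which strong monotonicity absorbs.

Let $G:X\to X$ be cocoercive, and put $\omega(z):=1+\|z\|+\|Gz\|^2$. Consider triples $(x_k,v_k,b_k)$, $1\le k\le N$, such that for some $\alpha>0$ and all $z,k,l$,
$$\langle Gz-v_k,z-x_k\rangle+b_k\ge\alpha\,\omega(z), \tag{7}$$
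$$\langle v_k-v_l,x_k-x_l\rangle+b_k+b_l\ge\alpha. \tag{8}$$

**Lemma 3.1** *Under (7)–(8), there are $r,c,M>0$ with the following property. For any orthonormal $u_1,\dots,u_N$ orthogonal to all the $x_k$ and $v_k$, there is a monotone $M$-Lipschitz map $U:X\to X$ such that*

(i) *$U=G$ on $Z:=\{z\mid |\langle z,u_k\rangle|\le c(1+\|z\|)\text{ for all }k\}$;*

(ii) *$U(x_k\pm ru_k)=v_k\pm r^{-1}(b_k-r^2)u_k$ for all $k$.*

**Proof.** Put $r:=\min\{1,\alpha/8\}$ and $\beta_k:=b_k-r^2$. By (8) with $l=k$, we have $\beta_k\ge3\alpha/8$. Choose $c>0$ with $cb_k/r\le\alpha/4$ for all $k$.

Consider the $2N$ pairs $(a,a^*):=(x_k\pm ru_k,\ v_k\pm r^{-1}\beta_ku_k)$. For $z\in Z$, orthogonality and (7) give
$$\begin{aligned}\langle Gz-a^*,z-a\rangle&=\langle Gz-v_k,z-x_k\rangle+\beta_k\mp r\langle Gz,u_k\rangle\mp r^{-1}\beta_k\langle z,u_k\rangle\\&\ge(\alpha-r^2-r-cb_k/r)\,\omega(z)\ \ge\ \tfrac\alpha2\,\omega(z).\end{aligned}$$
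In particular, $a\notin Z$. For two different pairs $(a,a^*)$ and $(\tilde a,\tilde a^*)$, with indices $k$ and $l$, the product $\langle a^*-\tilde a^*,a-\tilde a\rangle$ equals $4\beta_k$ if $k=l$. Otherwise it equals $\langle v_k-v_l,x_k-x_l\rangle+\beta_k+\beta_l$. In both cases it is at least $\alpha/2$.

The number $H:=\max\|a^*\|$ does not depend on the $u_k$, and
$$\|Gz-a^*\|^2\le2(1+H^2)\,\omega(z),\qquad\|a^*-\tilde a^*\|^2\le4H^2 .$$
Hence the map $U_0$ prescribed by (i) and (ii) is $\theta$-cocoercive on its domain, for some $\theta>0$ independent of the $u_k$. Extend $I-2\theta U_0$ to a nonexpansive $V:X\to X$. Then $U:=(I-V)/(2\theta)$ extends $U_0$, and it is monotone and $\theta^{-1}$-Lipschitz. $\square$

**Proposition 3.2** *Assume (7)–(8) and $\dim X=\infty$. There is $K>0$ such that, for every $\eta\in(0,1]$, the operator $G+\eta I$ has a splitting $\pi$ with at most $K/\eta$ terms and*
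$$v_k+\eta x_k\in S^\pi(b_k,x_k),\qquad k=1,\dots,N.$$

**Proof.** Take $r,c,M$ from Lemma 3.1. Let $M'$ be the sum of $M$ and a Lipschitz constant of $G$, and put $m:=\lceil4M'/(c^2\eta)\rceil$. Choose $mN$ orthonormal vectors $u_{ik}$ orthogonal to all the $x_k$ and $v_k$. For each $i=1,\dots,m$, the lemma applied to $u_{i1},\dots,u_{iN}$ gives a map $U_i$ and a set $Z_i$. The map $P_i:=U_i-G$ is $M'$-Lipschitz and vanishes on $Z_i$.

We claim that $P:=\sum_iP_i$ is $(M'/c^2)$-Lipschitz. By Bessel's inequality, each point of $X$ lies outside $Z_i$ for at most $c^{-2}$ indices $i$. Fix $z,z'$ and a unit vector $u$, and put
$$g_i(t):=\langle P_i(z+t(z'-z)),u\rangle .$$
The derivative of a Lipschitz function vanishes almost everywhere on its zero set. So, for almost every $t$, at most $c^{-2}$ of the numbers $g_i'(t)$ are nonzero, and each has absolute value at most $M'\|z'-z\|$. Integrating over $[0,1]$ proves the claim.

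Now define
$$T_i:=\frac1m\Big(U_i+\frac\eta2I\Big)\quad(1\le i\le m),\qquad T_{m+1}:=\frac\eta2I-\frac1mP .$$
Since $P/m$ is $(\eta/4)$-Lipschitz, all these maps belong to $\mathcal L$. Their sum is $G+\eta I$.

Apply (5) to $T_i$ at the points $x_k\pm ru_{ik}$. Since $b_k-r^2+\eta r^2/2\le b_k$, we get
$$\frac1m\Big(v_k+\frac\eta2x_k\Big)\in S^{T_i}\Big(\frac{b_k}m,x_k\Big),\qquad 1\le i\le m.$$
Also, $x_k$ lies in every $Z_i$, so $\frac\eta2x_k=T_{m+1}x_k\in S^{T_{m+1}}(0,x_k)$. Adding these inclusions gives the result, with $K=4M'/c^2+2$. $\square$

**Theorem 3.3** *Let $\dim X=\infty$ and $T\in\mathcal L$. For triples $(x_k,v_k,\varepsilon_k)$, $1\le k\le N$, the following are equivalent.*

(a) *They form an additive subset of $\Gamma(B^T)$.*

(b) *For every $\gamma>0$ there is a splitting $\pi$ of $T$ such that $v_k\in S^\pi(\varepsilon_k+\gamma,x_k)$ for all $k$.*

**Proof.** To get (a) from (b), use (6) and Lemma 2.3(c), and let $\gamma\downarrow0$.

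Assume (a), and put $b_k:=\varepsilon_k+\gamma$. Let $\mu$ be a modulus of strong monotonicity of $T$. The function $\langle Tz-v_k,z-x_k\rangle+b_k$ is at least $\gamma$. It is also at least $\mu\|z-x_k\|^2-\|Tx_k-v_k\|\,\|z-x_k\|$. Hence there is $\kappa>0$ with
$$\langle Tz-v_k,z-x_k\rangle+b_k\ge\kappa(1+\|z-x_k\|^2)\quad\text{for all }z,k.$$
Choose $0<\eta<\min\{1,\mu,\kappa\}$ with $\eta\|x_k-x_l\|^2\le\gamma$ for all $k,l$. Put $G:=T-\eta I\in\mathcal L$ and $v_k':=v_k-\eta x_k$. Then
$$\langle Gz-v_k',z-x_k\rangle+b_k\ge(\kappa-\eta)(1+\|z-x_k\|^2),$$
$$\langle v_k'-v_l',x_k-x_l\rangle+b_k+b_l\ge\gamma .$$
As $G$ is Lipschitz, the triples $(x_k,v_k',b_k)$ satisfy (7)–(8) for some $\alpha>0$. Proposition 3.2 yields (b). $\square$

**Corollary 3.4** *Let $\dim X=\infty$ and $T\in\mathcal L$. With $\pi$ ranging over the splittings of $T$,*
$$B^T(\varepsilon,x)=\bigcap_{\gamma>0}\bigcup_\pi S^\pi(\varepsilon+\gamma,x),\qquad \bar S^T(\varepsilon,x)=\bigcap_\pi B^\pi(\varepsilon,x). \tag{9}$$

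**Proof.** The first identity is Theorem 3.3 with $N=1$. In the second, the inclusion $\subset$ follows from (6).

Conversely, suppose that $v\in B^\pi(\varepsilon,x)$ for every $\pi$. Take $(y,w,\delta)\in\Gamma(B^T)$ and $\gamma>0$. By the first identity, $(y,w,\delta+\gamma)$ belongs to some $\Gamma(S^\pi)$. By Lemma 2.3(c), it is compatible with $(x,v,\varepsilon)$. Let $\gamma\downarrow0$ and apply Lemma 2.3(b). $\square$

For linear operators, an explicit nonlinear splitting gives the same identities.

**Proposition 3.5** *If $\dim X\ge2$ and $T\in\mathcal L$ is linear, then (9) holds with $\pi$ ranging over splittings into two terms.*

**Proof.** By (6) and the preceding proof, it suffices to show $\subset$ in the first identity. Let $v\in B^T(\varepsilon,x)$ and $A:=(T+T^*)/2$. Choose $e,u$ orthonormal for the inner product $\langle A\cdot,\cdot\rangle$, with $v-Tx=\nu Ae$ and $\nu\ge0$. Testing the definition of $B^T$ at $x+\nu e/2$ gives $\nu^2/4\le\varepsilon$.

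For $p,q>0$ with $p^2+q^2=1$, define the Lipschitz map
$$V(x+z):=\big(p^2\langle Ae,z\rangle+2pq\,|\langle Au,z\rangle|\big)Ae+q^2\langle Au,z\rangle Au .$$
With $\alpha:=|\langle Ae,z-z'\rangle|$ and $\beta:=|\langle Au,z-z'\rangle|$, we have
$$(p\alpha-q\beta)^2\le[V](z,z')\le(p\alpha+q\beta)^2\le\alpha^2+\beta^2\le[T](z,z').$$
So $V$ and $T-V$ are monotone. For $0<\eta<1/2$, the maps $T_1:=(1-2\eta)V+\eta T$ and $T_2:=T-T_1$ therefore form a splitting.

Put $\rho:=\nu/(2pq(1-2\eta))$. Formula (5) at $x\pm\rho u$ gives
$$\eta Tx+\nu Ae\in S^{T_1}(\delta,x),\qquad\delta:=\rho^2\big((1-2\eta)q^2+\eta\big).$$
Since $T_2x=(1-\eta)Tx$, we get $v\in(S^{T_1}\oplus S^{T_2})(\delta,x)$. Finally, $\delta\to\nu^2/4$ if we let first $\eta\downarrow0$ and then $p\uparrow1$. $\square$

## 4 The Number of Summands

For nonlinear operators, the long splittings of Proposition 3.2 cannot be avoided. The obstruction is a polyhedral subdifferential whose monotone summands are essentially its own multiples.

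Let $\dim X\ge2$ and fix a unit vector $e$. Put
$$x_0:=2e,\qquad y_0:=-2e,\qquad \chi(z):=1-\tfrac32\langle z,e\rangle .$$
For a map $U:X\to X$ and $\lambda\ge0$, define
$$s(U):=\tfrac18[U](x_0,y_0),\qquad \xi(U,\lambda):=\big(x_0,\ Ux_0-\tfrac32\lambda e,\ 2\lambda\big).$$
A triple $(y,w,\delta)$ is compatible with $\xi(U,\lambda)$ exactly when
$$\langle w-Ux_0,y-x_0\rangle+\delta\ge\lambda\chi(y). \tag{10}$$
In particular, for maximal monotone $U$,
$$\xi(U,\lambda)\in\Gamma(B^U)\iff[U](z,x_0)\ge\lambda\chi(z)\ \text{ for all }z. \tag{11}$$

Let $g$ be a sublinear function on $e^\perp$ with $0\le g\le\|\cdot\|$, and set
$$f(te+z^\perp):=\max\{t-1,\ -t-1,\ g(z^\perp)\},\qquad t\in\mathbb R,\ z^\perp\in e^\perp .$$
This function is convex, nonnegative and $1$-Lipschitz. For $\theta\in(0,1]$, let $G$ be the Yosida approximation of $\partial f$, so that $G(z+\theta v)=v$ whenever $v\in\partial f(z)$. It is everywhere defined and $\theta$-cocoercive, with $\|Gz\|\le1$ and $G(\pm2e)=\pm e$. For $\eta\in[0,1]$ put
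$$G_\eta:=G+\eta I,\qquad w_\eta:=\tfrac12e+\eta y_0 .$$
Then $s(G_\eta)=1+2\eta$, and (10) shows that
$$(y_0,w_\eta,\delta)\text{ is compatible with }\xi(G_\eta,\lambda)\iff2+16\eta+\delta\ge4\lambda. \tag{12}$$

**Lemma 4.1** *For all $z\in X$ and $v\in\partial f(z)$,*
$$\langle v+\tfrac12e,z-x_0\rangle\ge\tfrac12f(z)-\tfrac32, \tag{13}$$
$$\langle Gz-\tfrac12e,z-y_0\rangle\ge\tfrac12(f(z)-1)^+-\tfrac85. \tag{14}$$
*Consequently, $w_\eta\in B^{G_\eta}(\tfrac85,y_0)$.*

**Proof.** Put $t:=\langle z,e\rangle$ and $\nu:=\langle v,e\rangle\in[-1,1]$. The vector $v$ is a convex combination of subgradients of the active functions, and $t-1$ and $-t-1$ are never both active. Hence $\langle v,z\rangle=f(z)+|\nu|$, and the left side of (13) equals
$$f(z)+|\nu|-2\nu+t/2-1 .$$
If $\nu>0$, then $t\ge1$ and this is at least $f(z)-3/2$. If $\nu\le0$, use $t\ge-1-f(z)$. This proves (13).

The symmetry $t\mapsto-t$ gives the same bound for $\langle v-\frac12e,z-y_0\rangle$. Every point can be written as $z'=z+\theta v$ with $v\in\partial f(z)$, and then
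$$\langle Gz'-\tfrac12e,z'-y_0\rangle\ge\tfrac12f(z)-\tfrac32+\theta\langle v-\tfrac12e,v\rangle\ge\tfrac12f(z)-\tfrac{25}{16}.$$
Since $f(z)\ge(f(z')-1)^+$, we obtain (14). Adding $\eta\|z-y_0\|^2$ to its left side gives the last assertion. $\square$

In the next two lemmas, $X=\mathbb R^n$ with $n\ge2$, and
$$g:=\max_{1\le j\le n}\langle a_j,\cdot\rangle, \tag{15}$$
where the unit vectors $a_j$ are the vertices of a regular simplex in $e^\perp$ centred at $0$. Now $f$ is coercive. It is a maximum of affine functions whose gradients form the set $A:=\{e,-e,a_1,\dots,a_n\}$. For $a\in A$, the *cell* $C_a$ is the polyhedron where the function with gradient $a$ is active. Each cell has nonempty interior.

Call an affine map *rigid* if its linear part is skew-symmetric. Adding a rigid map to $U$ does not change $[U]$. The second half of the following proof is the classical triangle argument for the indecomposability of polytopes [13].

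**Lemma 4.2** *Let $R_a$, $a\in A$, be rigid maps with $\langle R_az-R_bz',z-z'\rangle\ge0$ for all $a,b\in A$, $z\in C_a$ and $z'\in C_b$. Then there are a rigid map $R$ and $\tau\ge0$ such that $R_a=R+\tau a$ for all $a$.*

**Proof.** Write $R_az=M_az+c_a$. For each $z$, choose $a(z)$ such that $\rho z\in C_{a(z)}$ for all large $\rho$, and put $Vz:=M_{a(z)}z$. Apply the hypothesis at $\rho z,\rho z'$, divide by $\rho^2$ and let $\rho\to\infty$. Since $\langle Vz,z\rangle=0$, we get
$$\langle Vz,z'\rangle+\langle Vz',z\rangle\le0 .$$
The left sides for the four pairs $(\pm z,\pm z')$ add up to zero, so each vanishes. Therefore $V$ is linear and skew-symmetric. The elements of $A$ are distinct unit vectors, so $a(z)=a$ for $z$ near $a$. Hence $M_a=V$ for every $a$.

The functions active at $e$ have gradients in $A_+:=A\setminus\{-e\}$, all of which occur, and $A_+$ is affinely independent. For distinct $a,b\in A_+$, the set $C_a\cap C_b$ thus contains a relatively open piece of a hyperplane orthogonal to $a-b$. Taking $z,z'$ in this piece, in both orders, gives $c_a-c_b=\tau_{ab}(a-b)$ for some $\tau_{ab}\in\mathbb R$.

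Adding these relations around a triangle in $A_+$ shows that its three coefficients agree. So $\tau_{ab}$ is constant on $A_+$. The same holds on $A\setminus\{e\}$, and both sets contain $a_1,a_2$. Hence $c_a-\tau a$ is independent of $a$ for some $\tau$. The hypothesis at $x_0,y_0$ gives $\tau\ge0$. $\square$

**Lemma 4.3** *There are $K_1>0$ and a finite set $F$ of interior points of cells with the following property. Let $d(U)$ be the sum of $[U](z,z')$ over the pairs $z,z'\in F$ lying in the same cell, and put*
$$\ell(U):=s(U)-K_1d(U).$$
*Then every monotone map $U:\mathbb R^n\to\mathbb R^n$ satisfies*
$$[U](z,x_0)\ge\lambda\chi(z)\qquad\text{for all } z\in\mathbb R^n,\ 0\le\lambda\le\ell(U)^+ .$$

**Proof.** The inequality holds for $\lambda=0$, and $\ell(U)\le s(U)$. So it suffices to obtain it for $\lambda=s(U)$ whenever $\ell(U)>0$.

Let $Q$ be a countable dense set of interior points of cells. Write it as an increasing union of finite sets $F_k$, where $F_1$ contains $x_0$, $y_0$ and $n+1$ affinely independent points of each cell. Let $d_k$ be the functional defined by $F_k$. If the lemma fails, there are monotone maps $U_k$ and points $z_k$ with
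$$s(U_k)>k\,d_k(U_k),\qquad[U_k](z_k,x_0)<s(U_k)\chi(z_k). \tag{16}$$
These conditions are unchanged by positive scaling and by adding rigid maps.

*Step 1: we may assume that $U_k\to\nabla f$ pointwise on $Q$.*

We first note that a map $V$ with $[V]=0$, on a set containing affinely independent points $q_0,\dots,q_n$, is the restriction of a rigid map. Indeed, the affine map $R$ that agrees with $V$ at the $q_j$ is rigid, by polarization. Then $\langle Vz-Rz,z-q_j\rangle=0$ for all $j$, and the vectors $z-q_j$ span $\mathbb R^n$.

Scale $U_k$ so that $\sum_{z,z'\in F_1}[U_k](z,z')=1$. Then $d_k(U_k)\to0$. On the finite-dimensional space of maps $F_1\to\mathbb R^n$, the kernel of the linear map $V\mapsto[V]$ consists of restrictions of rigid maps. After subtracting rigid maps, we may therefore assume that $(U_k)$ is bounded on $F_1$.

For $z\in Q\cap C_a$ and $q\in F_1\cap C_a$ we have $[U_k](z,q)\to0$. The vectors $z-q$ span $\mathbb R^n$, so $(U_kz)$ is bounded. Pass to a subsequence converging on $Q$ to a monotone map $V$. On each $Q\cap C_a$ we have $[V]=0$, so $V$ agrees there with a rigid map $R_a$. By density, Lemma 4.2 applies, and $V=R+\tau\nabla f$ on $Q$. The normalization gives $\tau>0$. Replace $U_k$ by $(U_k-R)/\tau$.

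*Step 2: if $(z_k')$ is bounded, then a subsequence of $(z_k',U_kz_k')$ converges to a point of the graph of $\partial f$.*

Choose finitely many $q_j\in Q$ whose convex hull contains the unit balls centred at all the $z_k'$. By monotonicity,
$$\|U_kz_k'\|\le\max_j\langle U_kz_k',q_j-z_k'\rangle\le\max_j\langle U_kq_j,q_j-z_k'\rangle,$$
which is bounded. Any cluster point $(z,v)$ satisfies $\langle v-a,z-q\rangle\ge0$ for $q\in Q\cap C_a$, and hence for $q\in C_a$. Since $\partial f(q)$ is the convex hull of $\{a\mid q\in C_a\}$, maximality of $\partial f$ gives $v\in\partial f(z)$.

*Step 3: the contradiction.*

By Step 1, $s(U_k)\to1$ and $p_k:=U_kx_0-\frac32s(U_k)e\to-\frac12e$. The second inequality in (16) reads
$$\langle U_kz_k-p_k,z_k-x_0\rangle<-2s(U_k).$$
If $(z_k)$ has a bounded subsequence, Step 2 gives $v\in\partial f(z)$ with $\langle v+\frac12e,z-x_0\rangle\le-2$. This contradicts (13).

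Otherwise $\|z_k\|\to\infty$. Fix a sphere centred at $x_0$ on which $f>3$. For large $k$, let $z_k'$ be its intersection with the segment $[x_0,z_k]$. Monotonicity gives $\langle U_kz_k'-p_k,z_k'-x_0\rangle<0$. Step 2 now yields $v\in\partial f(z)$ with $f(z)>3$ and $\langle v+\frac12e,z-x_0\rangle\le0$, again contradicting (13). $\square$

From now on we take $\theta\in(0,1]$ so small that $z-\theta a\in C_a$ whenever $z\in F\cap C_a$. Then $G=\nabla f$ on $F$, and so
$$d(G_\eta)=\eta\,d(I). \tag{17}$$

**Theorem 4.4** *Let $\dim X=\infty$. Define $G$ using $g=\|\cdot\|$ and the number $\theta$ just chosen for $n=2$. There are $c_0,K_0>0$ such that the points $w_\eta\in B^{G_\eta}(\frac85,y_0)$, $\eta\in[0,1]$, have the following properties.*

(a) *If $\pi$ is a tuple of $m$ maximal monotone operators with sum $G_\eta$, and $w_\eta\in S^\pi(\frac95,y_0)$, then $m\eta\ge c_0$.*

(b) *If $\eta>0$, then $w_\eta\in S^\pi(\frac95,y_0)$ for a splitting $\pi$ of $G_\eta$ with at most $K_0/\eta$ terms.*

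**Proof.** (a) Write $\pi=(T_1,\dots,T_m)$. Each $T_i$ is single-valued and everywhere defined, because the sum is.

Let $\Pi$ be a two-dimensional subspace containing $e$, with orthogonal projection $P_\Pi$. Identify it isometrically with $\mathbb R^2$, preserving $e$. Then $f|_\Pi$ is the planar function given by (15). Since $f\ge f\circ P_\Pi$, subgradients of $f|_\Pi$ are subgradients of $f$. Hence $G|_\Pi$ is the planar Yosida approximation.

The maps $U_i:=P_\Pi T_i|_\Pi$ satisfy $[U_i]=[T_i]$ on $\Pi\times\Pi$. They are monotone, so (17) gives $d(U_i)\le\eta\,d(I)$. Put
$$K_2:=K_1d(I),\qquad\lambda_i:=(s(T_i)-K_2\eta)^+ .$$
These numbers do not depend on $\Pi$, and $\lambda_i\le\ell(U_i)^+$. Every point of $X$ lies in some $\Pi$. So Lemma 4.3 and (11) give $\xi(T_i,\lambda_i)\in\Gamma(B^{T_i})$. Summing,
$$\xi(G_\eta,\lambda)\in\Gamma(B^\pi),\qquad\lambda:=\sum_i\lambda_i\ge1-K_2m\eta .$$
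By Lemma 2.3(c) and (12), we have $\frac{19}5+16\eta\ge4-4K_2m\eta$. Thus $m\eta\ge1/(80+20K_2)$.

(b) We have $f(z)\ge(\|z\|-1)/2$ and $\|Gz\|\le1$. By (14), the single triple $(y_0,\frac12e,\frac95)$ satisfies (7)–(8) for some $\alpha>0$. Apply Proposition 3.2. $\square$

**Remark 4.5** The condition number of $G_\eta$, that is, its Lipschitz constant divided by its modulus of strong monotonicity, has order $1/\eta$. For this family, the least number of summands has exactly that order. The case $\eta=0$ shows that Theorem 3.3 fails for Lipschitz monotone operators, even if arbitrary maximal monotone summands are allowed.

## 5 Uniqueness of the Extremal Enlargements

**Definition 5.1** A *rule* assigns to each $T\in\mathcal L$ an enlargement $E^T\in\mathbb E_c(T)$. It is an *upper rule* if (3) holds for all $T_1,T_2\in\mathcal L$, and a *lower rule* if (4) does.

By Proposition 2.4, $T\mapsto B^T$ is an upper rule and $T\mapsto\bar S^T$ is a lower rule.

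**Theorem 5.2** *For a real Hilbert space $X\ne\{0\}$, the following are equivalent.*

(a) *$X$ is infinite-dimensional.*

(b) *The only upper rule is $T\mapsto B^T$.*

(c) *The only lower rule is $T\mapsto\bar S^T$.*

**Proof.** Assume (a), and let $\pi=(T_1,\dots,T_m)$ be a splitting of $T$. For an upper rule, induction on $m$ gives
$$S^\pi\subset E^{T_1}\oplus\dots\oplus E^{T_m}\subset E^T .$$
Since $E^T$ is closed, the first identity in (9) gives $E^T=B^T$. For a lower rule we similarly have $E^T\subset B^\pi$, and the second identity gives $E^T=\bar S^T$.

It remains to disprove (b) and (c) in finite dimension. If $X=\mathbb R$, each $T\in\mathcal L$ has a convex primitive. By (1), its $\varepsilon$-subdifferential defines a rule that is both upper and lower. At $T=I$ it gives the interval with centre $x$ and radius $\sqrt{2\varepsilon}$. The radii for $B^I$ and $\bar S^I$ are $2\sqrt\varepsilon$ and $0$.

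Let $X=\mathbb R^n$ with $n\ge2$, and take the linear functional $\ell$ of Lemma 4.3. Put $\lambda_T:=\ell(T)^+$ and $\xi_T:=\xi(T,\lambda_T)$. Then $\xi_T\in\Gamma(B^T)$ by (11), and
$$0\le\lambda_{T_1+T_2}\le\lambda_{T_1}+\lambda_{T_2}. \tag{18}$$

*A lower rule.* Let $E_-^T$ be the intersection of all $E\in\mathbb E_c(T)$ with $\xi_T\in\Gamma(E)$. It belongs to $\mathbb E_c(T)$. The closed enlargement $E_-^{T_1}\oplus E_-^{T_2}$ contains $\xi(T_1+T_2,\lambda)$ for $\lambda=0$ and for $\lambda=\lambda_{T_1}+\lambda_{T_2}$. By the transportation formula and (18), it contains $\xi_{T_1+T_2}$. So $E_-$ is a lower rule.

*An upper rule.* Let $\Gamma(E_+^T)$ consist of the triples of $\Gamma(B^T)$ that are compatible with $\xi_T$. Writing $\xi_T=(x_0,v_0,\varepsilon_0)$, we have $E_+^T=L^h$ for
$$h(y,w):=\max\{\varphi_T(y,w),\ \langle v_0,y\rangle+\langle x_0,w\rangle-\langle x_0,v_0\rangle-\varepsilon_0\}.$$
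This function belongs to $\mathcal H(T)$ because $\xi_T\in\Gamma(B^T)$. Now let $w_i\in E_+^{T_i}(\delta_i,y)$, $i=1,2$. Then $(y,w_i,\delta_i)$ satisfies (10) with $U=T_i$, both for $\lambda=0$ and for $\lambda=\lambda_{T_i}$. Add these inequalities and use (18). We find that $(y,w_1+w_2,\delta_1+\delta_2)$, which lies in $\Gamma(B^{T_1+T_2})$, is compatible with $\xi_{T_1+T_2}$. So $E_+$ is an upper rule.

Finally, take $T=G_\eta$ as defined by (15), with $\eta>0$. By (17), $\lambda_T\to1$ as $\eta\downarrow0$. For small $\eta$, (12) shows that $\xi_T$ is not compatible with $(y_0,w_\eta,\frac85)\in\Gamma(B^T)$. Hence $E_+^T\ne B^T$, and Lemma 2.3(b) gives $E_-^T\ne\bar S^T$. $\square$

**Remark 5.3** By Proposition 3.5, uniqueness persists at linear $T\in\mathcal L$ whenever $\dim X\ge2$. Every upper rule gives $E^T=B^T$, and every lower rule gives $E^T(\varepsilon,x)=\bar S^T(\varepsilon,x)=\{Tx\}$. In these dimensions, a rule that assigns to the identity the $\varepsilon$-subdifferential of $\frac12\|\cdot\|^2$ therefore satisfies neither (3) nor (4).

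The characterization of $B^T$ extends to the operators of variational inequalities, for which it was introduced in [5].

**Corollary 5.4** *Let $\dim X=\infty$. Suppose that $E^T\in\mathbb E_c(T)$ is given for every maximal monotone $T$, and that (3) holds whenever $T_1\in\mathcal L$. Then $E^T=B^T$ for every $T=A+N_C$, where $A\in\mathcal L$ and $N_C$ is the normal cone operator of a nonempty closed convex set $C$.*

**Proof.** Let $P_C$ be the projection onto $C$, and take $v\in B^T(\varepsilon,x)$. Testing at $P_Cx$ with the normals $t(x-P_Cx)$, $t\to\infty$, shows that $x\in C$. The function $\phi(z):=\langle Az-v,z-x\rangle$ is at least $-\varepsilon$ on $C$. It is nonnegative outside a ball $D$ centred at $x$, and $M$-Lipschitz on $D$ for some $M$.

Put $A_k:=A+k(I-P_C)\in\mathcal L$. Since $P_C(D)\subset D$, for all $z$ we have
$$\langle A_kz-v,z-x\rangle\ge\phi(z)+k\|z-P_Cz\|^2\ge-\varepsilon-M^2/(4k).$$
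By Theorem 5.2, $v\in E^{A_k}(\varepsilon+M^2/(4k),x)$. Since $A_k+N_C=T$ and $0\in N_C(x)$, inclusion (3) gives $v\in E^T(\varepsilon+M^2/(4k),x)$. Let $k\to\infty$. $\square$

## 6 Consequences in $\mathcal H(T)$

Proposition 2.4 translates the preceding results into statements about convex functions.

**Corollary 6.1** *Let $\dim X=\infty$. For $T\in\mathcal L$, with $(T_1,\dots,T_m)$ ranging over the splittings of $T$,*
$$\varphi_T=\inf\ \sigma_{T_1}\#\cdots\#\sigma_{T_m},\qquad\sigma_T=\sup\ \varphi_{T_1}\#\cdots\#\varphi_{T_m}.$$
*Moreover, suppose that $h_T\in\mathcal H(T)$ is chosen for each $T\in\mathcal L$. If $h_{T_1+T_2}\le h_{T_1}\#h_{T_2}$ for all $T_1,T_2\in\mathcal L$, then $h_T=\varphi_T$ on $\mathcal L$. If the reverse inequality always holds, then $h_T=\sigma_T$ on $\mathcal L$.*

**Proof.** The enlargement corresponding to $\sigma_{T_1}\#\cdots\#\sigma_{T_m}$ lies between $S^\pi$ and $B^T$. The one corresponding to $\varphi_{T_1}\#\cdots\#\varphi_{T_m}$ is $B^\pi$. Apply (9) and Theorem 5.2. $\square$

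Our last application concerns *autoconjugate* functions, those with $h^*(v,x)=h(x,v)$. Examples are $f(x)+f^*(v)$ for a subdifferential and the constructions in [12, 2]. One operator can have many of them [3]. In the separable case, each can be selected by the splitting alone, whichever enlargements are used for the summands.

**Theorem 6.2** *Let $X$ be separable and infinite-dimensional, let $T\in\mathcal L$, and let $h\in\mathcal H(T)$ be autoconjugate. There are splittings $\pi_j=(T_{j,1},\dots,T_{j,m_j})$ of $T$ such that, for every choice of $E_{j,i}\in\mathbb E(T_{j,i})$,*
$$\Gamma(E_{j,1}\oplus\dots\oplus E_{j,m_j})\longrightarrow\Gamma(L^h)$$
*in the sense of Painlevé–Kuratowski.*

**Proof.** By Lemma 2.3(a), a triple belongs to $\Gamma(L^h)$ if and only if it is compatible with every element of $\Gamma(L^h)$. In particular, $\Gamma(L^h)$ is an additive subset of $\Gamma(B^T)$. Let $(x_k,v_k,\varepsilon_k)$, $k\ge1$, be dense in it. Theorem 3.3 gives splittings $\pi_j$ with
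$$(x_k,v_k,\varepsilon_k+1/j)\in\Gamma(S^{\pi_j}),\qquad k\le j. \tag{19}$$
The sum $E_j:=E_{j,1}\oplus\dots\oplus E_{j,m_j}$ lies between $S^{\pi_j}$ and $B^{\pi_j}$. By (19), the lower limit of $\Gamma(E_j)$ contains every $(x_k,v_k,\varepsilon_k)$. Being closed, it contains $\Gamma(L^h)$.

By Lemma 2.3(c), every element of $\Gamma(E_j)$ is compatible with the triples in (19). A point of the upper limit is therefore compatible with every $(x_k,v_k,\varepsilon_k)$, and by density with all of $\Gamma(L^h)$. Hence it belongs to $\Gamma(L^h)$. $\square$
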